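# Universality of Feedback Linearizable Circuits by Back Substitution

Claude

*Autonomous unpublished manuscript*

**Maass, Joshi, and Sontag showed that a globally feedback linearizable system of dimension $n$, with a suitable memoryless feedback, readout, and start-up input, reproduces after one unit of time any solution of a smooth equation $z^{(n)}=G(z,\dots,z^{(n-1)})+u$. Their proof relies on the Brunovský normal form and on a steering argument. We give a short proof that starts from the definitions. In the basis supplied by the hypothesis, the state equations can be solved backwards from any desired output, and one explicit choice of that output proves the theorem. The same choice gives the uniform bound on the feedback for bounded signals, and the version for several equations. We also give a short proof of their second theorem, on the emulation of finite state machines under noise of amplitude at most 1/4 and with well-separated switching episodes.**

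## Introduction

A circuit with fading memory cannot, by itself, retain information indefinitely. Maass, Joshi, and Sontag [1,2] showed that feedback can remove this limitation. Their main result, Theorem 1 of [1], says that one fixed feedback linearizable circuit can simulate every smooth, additively forced differential equation of the same order.

The proof in [1] is the only published one that we know. It first quotes from [3] the reduction of a controllable linear system to a chain of integrators, which is the normal form of Brunovský [4]. It then inserts the target equation by feedback. Finally it uses controllability to steer the circuit onto the target trajectory, and joins the two pieces at time 1. The quoted reduction has two short standard proofs. One constructs a new basis from the characteristic polynomial and verifies it with the Cayley–Hamilton theorem ([5], Theorem 2). The other constructs new coordinates from a row of the inverse controllability matrix, and verifies their independence and their dynamics ([6]; see [7] for a recent review).

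We show in this article that the verification of the normal form and the steering problem can both be dropped. We write down the trajectory of the circuit first, for all times at once, and read off the feedback from it.

The ideas that we combine are classical. The basis $b,Ab,\dots,A^{n-1}b$ gives the controllability form of linear systems theory [8]. Expressing state and input through one freely chosen output is the principle of differential flatness [9,10]. Joining trajectories by a smooth cutoff is familiar from the behavioral approach to control [11]. For finite state machines we use one unit per state, products of input and state signals, and a saturation that removes noise, as in second-order recurrent networks [12]. The running maximum and the delays in that construction are those of [1]. Our contribution is the shorter derivation.

## Results

We consider two models: differential equations without noise, and fading-memory filters with bounded noise. Complete proofs are given in Materials and Methods.

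### Theoretical Analysis

A circuit is a system

$$x'=f(x)+g(x)\,v,\qquad x\in\mathbb R^n, \tag{1}$$

with smooth $f$ and $g$. As in [1], $S_n$ is the class of circuits that a global change of coordinates and a feedback turn into *some* controllable linear system. No special form of that linear system is assumed.

Write $J\varphi=(\varphi,\varphi',\dots,\varphi^{(n-1)})$. The equation to be simulated is

$$z^{(n)}=G(Jz)+u . \tag{2}$$

**Theorem 1** (Maass, Joshi, and Sontag). *Let the circuit in Equation 1 belong to $S_n$, and let $G:\mathbb R^n\to\mathbb R$ be smooth. There are smooth functions $K:\mathbb R^n\times\mathbb R\to\mathbb R$ and $h:\mathbb R^n\to\mathbb R$ with the following properties.*

*(a) For every input $u$ and every solution $z$ of Equation 2 on $[0,\infty)$, there is an input $u_0$, vanishing for $t\ge1$, such that the solution of*

$$x'=f(x)+g(x)\,K(x,u+u_0),\qquad x(0)=0, \tag{3}$$

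*exists on $[0,\infty)$ and satisfies $h(x(t))=z(t)$ for all $t\ge1$.*

*(b) For every $c>0$ there is a constant $C$, depending only on $c$, $G$, and the circuit, such that if $|u|,|z|,\dots,|z^{(n-1)}|\le c$ on $[0,\infty)$, then this $u_0$ gives $|K(x,u+u_0)|\le C$ on $[0,\infty)$.*

*Moreover, (a) and (b) hold for coupled equations*

$$z_i^{(n_i)}=G_i(Jz_1,\dots,Jz_k)+u_i,\qquad i=1,\dots,k, \tag{4}$$

*with smooth $G_i$, where $Jz_i$ has $n_i$ entries. The simulating system consists of any fixed circuits from $S_{n_1},\dots,S_{n_k}$, with $k$ feedbacks and $k$ readouts.*

The **proof** rests on one observation. In the basis $b,Ab,\dots,A^{n-1}b$, each equation of the linear system expresses one variable through later ones. If the last variable is prescribed, the equations become definitions of all the others, including the input, and so they hold automatically. We prescribe a function that starts as a fixed polynomial and fades into $z$.

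The same method applies to feedback linearizable systems with several inputs that do not split into separate circuits (Proposition 3). Another fade, from the stored state to its successor, proves the second theorem of [1].

**Theorem 2** (Maass, Joshi, and Sontag). *Every finite state machine can be emulated, outside its switching episodes, by time-invariant fading-memory filters whose outputs are fed back with delay $\Delta>0$. This holds if the loop starts in the correct state, pattern detectors and filters have errors of at most $1/4$, and the episodes last at most $\delta$ and begin at least $\Delta+3\delta$ apart.*

The precise version is Theorem 4.

### Applications to Neural Circuit Models

The basic neural example in [1] is a layer of leaky units,

$$x_i'=-\lambda_ix_i+\sigma(0)+b_iv,\qquad i=1,\dots,n, \tag{5}$$

with distinct $\lambda_i>0$ and nonzero $b_i$. Its membership in $S_n$ is established there through Lie brackets. Lagrange interpolation suffices, and it also gives the readout:

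$$h(x)=\sum_{i=1}^n\frac{x_i-\sigma(0)/\lambda_i}{b_i\prod_{j\ne i}(\lambda_j-\lambda_i)} . \tag{6}$$

For example, the circuit $x_1'=-x_1+v$, $x_2'=-2x_2+v$ simulates $z''=G(z,z')+u$ with

$$h(x)=x_1-x_2,\qquad K(x,s)=G(x_1-x_2,\;2x_2-x_1)-x_1+4x_2+s .$$

## Discussion

We have proved Theorem 1 with one recursion and one cutoff. Apart from calculus and elementary linear algebra, the proof uses only uniqueness of solutions of differential equations.

The natural comparison is with the argument of [1] after its citations are replaced by short textbook proofs: [5] or [6] for the normal form, and two-point interpolation as in [10] for the steering. Three steps of that argument disappear.

1. No conjugacy has to be verified. Our recursion does contain the normal form, and the columns of the matrix $M$ below are the basis constructed in [5]. But the recursion is the state equation itself, so neither the Cayley–Hamilton theorem nor a dual basis is needed.
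2. No two-point problem is solved, and no solutions are joined. The start-up uses one Taylor polynomial, which does not depend on $G$, $u$, or $z$.
3. No separate estimate for a steering input is needed in part (b). The product rule gives the bound for all times at once.

For Theorem 1 the gain is therefore one of economy, obtained with known tools.

For Theorem 2 the construction itself changes. In [1] each filter is prescribed on two closed sets, extended by a distance function, and analyzed by nested inductions. We use one formula and one induction. The formula also covers a stretch of time that the proof in [1] does not discuss. After each episode the running maximum of a detector falls through intermediate values, and the argument of the filter then lies in neither closed set. In our formula these values are harmless, because they only mix two equal vectors.

## Materials and Methods

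### Mathematical definitions, proof of Theorem 1, and examples

***Conventions.*** Inputs are locally integrable, and differential equations hold almost everywhere. For continuous inputs everything below holds pointwise. A function $\varphi$ on $[0,\infty)$ is *admissible* if $J\varphi$ exists and is locally absolutely continuous. The right side of Equation 3 will be smooth in $x$ and affine in $u+u_0$, so by Gronwall's inequality it has at most one solution. It therefore suffices to exhibit one.

***Definition of the class $S_n$.*** Equation 1 belongs to $S_n$ if there are a diffeomorphism $T$ of $\mathbb R^n$, smooth functions $\alpha,\beta$ with $\beta$ nowhere zero, and a controllable pair $(A,b)$ such that

$$T_*\,(f+g\alpha)=AT,\qquad T_*\,g\beta=b,$$

where $T_*$ is the Jacobian. By the chain rule, $x$ solves Equation 1 with $v=\alpha(x)+\beta(x)w$ exactly when $y=T(x)$ solves

$$y'=Ay+bw. \tag{7}$$

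The vectors $b,Ab,\dots,A^{n-1}b$ form a basis. Otherwise they would span a proper $A$-invariant subspace containing $b$, which no trajectory from $0$ could leave.

***Proof of Theorem 1.*** Let $y_1,\dots,y_n$ be the coordinates of $y$ in this basis, let $a=(a_1,\dots,a_n)$ be those of $A^nb$, and put $y_0=w$. Since $A$ sends each basis vector to the next, and the last to $A^nb$, Equation 7 reads

$$y_{j-1}=y_j'-a_jy_n,\qquad j=n,\dots,1. \tag{8}$$

Given an admissible $\varphi$, set $y_n=\varphi$ and take Equation 8 as the definition of $y_{n-1},\dots,y_0$. Then Equation 7 holds, and

$$y_j=\varphi^{(n-j)}-\sum_{i>j}a_i\,\varphi^{(i-j-1)} .$$

Each $y_j$ is $\varphi^{(n-j)}$ plus a combination of lower derivatives, so $y=M\,J\varphi$ for a fixed invertible matrix $M$. For $j=0$ we get $w=\varphi^{(n)}-a\cdot J\varphi$. Hence, with the diffeomorphism $\Psi=M^{-1}T$, the pair

$$x=\Psi^{-1}(J\varphi),\qquad v=\alpha(x)+\beta(x)\big[\varphi^{(n)}-a\cdot J\varphi\big] \tag{9}$$

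solves Equation 1 on $[0,\infty)$. Let $h$ be the first coordinate of $\Psi$, and let

$$K(x,s)=\alpha(x)+\beta(x)\big[G(\Psi(x))+s-a\cdot\Psi(x)\big]. \tag{10}$$

(a) Let $p$ be the polynomial of degree less than $n$ with $Jp(0)=\Psi(0)$. Fix a smooth function $\chi$ that equals $0$ near $t=0$ and $1$ for $t\ge1/2$. Take

$$\varphi=(1-\chi)\,p+\chi\,z,\qquad u_0=\varphi^{(n)}-G(J\varphi)-u . \tag{11}$$

Then $K(x,u+u_0)$ equals the $v$ of Equation 9, and $x(0)=\Psi^{-1}(Jp(0))=0$. Thus $x$ solves Equation 3. For $t\ge1$ we have $h(x)=\varphi=z$, and $u_0=0$ by Equation 2.

(b) Equation 2 gives $|z^{(n)}|\le c+\max_{[-c,c]^n}|G|$. The functions $\chi$ and $(1-\chi)p$ are fixed, smooth, and constant for $t\ge1/2$. By the product rule, $\varphi,\dots,\varphi^{(n)}$ are bounded on $[0,\infty)$ by a constant independent of $u$ and $z$. By Equation 9, $v$ is a fixed continuous function of these $n+1$ numbers, so it has such a bound too.

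For Equation 4, apply Equations 9–11 to each circuit $i$, with its own state $x^i$ and its own $\alpha,\beta,a,\Psi,p$. Replace $G(\Psi(x))$ by $G_i(\Psi^1(x^1),\dots,\Psi^k(x^k))$ and $G(J\varphi)$ by $G_i(J\varphi_1,\dots,J\varphi_k)$. These two terms again cancel in $K_i(x,u_i+u_{0,i})$, which gives (a). In (b), take the maximum of $|G_i|$ over $[-c,c]^{n_1+\dots+n_k}$. ∎

***Application to neural network equations.*** For Equation 5, take $T(x)_i=x_i-\sigma(0)/\lambda_i$, $\alpha=0$, $\beta=1$, and $A=-\mathrm{diag}(\lambda_i)$. The $i$th entry of $\sum_jy_jA^{j-1}b$ is $b_iY(-\lambda_i)$, where $Y(\xi)=\sum_jy_j\xi^{j-1}$. By Lagrange interpolation, each vector arises from exactly one such $Y$. So the vectors $A^{j-1}b$ form a basis, which is the rank criterion for controllability and the only property of $(A,b)$ used above. The readout $h=y_n$ is the coefficient of $\xi^{n-1}$ in the interpolating polynomial, which is Equation 6.

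As observed in [1], part (b) allows the feedback to pass through a saturating activation when the signals are bounded. Let $\sigma$ be smooth, with $\sigma'>0$ and with range containing $[-C,C]$. Choose a smooth $\rho:\mathbb R\to\mathbb R$ that agrees with $\sigma^{-1}$ on $[-C,C]$. Then the same trajectory solves $x'=f(x)+g(x)\sigma(v)$ with the feedback $v=\rho(K(x,u+u_0))$.

***Circuits with several inputs.*** This extension is not needed for Theorem 1. Let $v\in\mathbb R^k$. In the definition of $S_n$, let $\alpha$ be vector valued, let $\beta(x)$ be an invertible $k\times k$ matrix, and replace $b$ by a matrix with independent columns $b_1,\dots,b_k$.

List the vectors $A^jb_i$ in the lexicographic order of $(j,i)$, and discard each one that is a combination of earlier ones. If $A^jb_i$ is discarded, so is $A^{j+1}b_i$. The remaining vectors are therefore the $A^jb_i$ with $0\le j<n_i$, and by controllability they form a basis. The $n_i$ are the usual controllability indices [6,7].

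**Proposition 3.** *A globally feedback linearizable circuit with $k$ independent inputs and controllability indices $n_1,\dots,n_k$ simulates Equation 4, for all smooth $G_i$, in the sense of Theorem 1(a) and (b).*

*Proof.* Let $y_{j,i}$ be the coordinate along $A^{j-1}b_i$, and put $y_{0,i}=w_i$. Equation 8 becomes

$$y_{j-1,i}=y_{j,i}'-\sum_m a_{j,i,m}\,y_{n_m,m},$$

where $a_{j,i,m}$ is the coordinate of $A^{n_m}b_m$ along $A^{j-1}b_i$. It vanishes unless $(n_m,m)>(j-1,i)$. Set $y_{n_m,m}=\varphi_m$ and define the other variables by this recursion.

Give $\varphi_i^{(n_i-j)}$ the label $(j,i)$. By downward induction on $j$, the variable $y_{j,i}$ is the term with label $(j,i)$ plus a combination of terms with larger labels. Indeed, differentiation lowers every first index by one, and the added terms have labels $(n_m,m)>(j-1,i)$. Thus

$$y=M\,J\varphi,\qquad w=D\,\big(\varphi_i^{(n_i)}\big)_{i}-L\,J\varphi,$$

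where $J\varphi=(J\varphi_1,\dots,J\varphi_k)$, the matrices are constant, and $M$ and $D$ are invertible. Put $\Psi=M^{-1}T$, $G=(G_i)_i$, and $K=\alpha+\beta\,[D(G(\Psi)+s)-L\Psi]$. Let $h_i$ be the coordinate of $\Psi$ that corresponds to $\varphi_i$. With Equation 11 in each component, the proofs of (a) and (b) apply unchanged. ∎

### Mathematical definitions and proof of Theorem 2

***Fading-memory filters.*** A filter maps input streams to output streams. It has *fading memory* if for each $\varepsilon>0$ there are $\eta,R>0$ such that, for all $t$, inputs that differ by less than $\eta$ on $[t-R,t]$ give outputs that differ by less than $\varepsilon$ at $t$.

***Finite state machines.*** The machine has states $1,\dots,l$, initial state $1$, and input symbols $1,\dots,k$. Symbol $i$ takes state $j$ to $TR(i,j)$. Fix $\Delta,\delta>0$. Symbols arrive in *episodes*. These are open intervals in $(0,\infty)$ of length at most $\delta$, each labeled by a symbol, whose left endpoints are at least $\Delta+3\delta$ apart. A time $t$ is *quiet* if it lies in no episode. For quiet $t$, let $q(t)$ be the state reached after the episodes that have ended by time $t$.

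The circuit receives detector signals $d_1,\dots,d_k$. We assume that $d_i\le1/4$ outside the episodes labeled $i$, and that $d_i\ge3/4$ at some time in each episode labeled $i$. The noisy detectors of [1] satisfy this. They are continuous and within $1/4$ of ideal detectors, which are nonpositive outside their episodes and reach $1$ during each of them.

***Precise statement of Theorem 2.*** The following is Theorem 5 of [1].

**Theorem 4.** *For every such machine and all $\Delta,\delta>0$ there is a time-invariant fading-memory filter $H=(H_1,\dots,H_l)$, with inputs $d_1,\dots,d_k,v_1,\dots,v_l$ and values in $[0,1]^l$, that has the following property. Let the episodes and detectors be as above, and let the outputs $o_1,\dots,o_l$ satisfy*

- *$v_j(t)=o_j(t-\Delta)$ for all $t$;*
- *$|o_j(t)-H_j(t)|\le1/4$ for $t>0$;*
- *$o_1(t)\ge1/2$, and $o_j(t)\le1/4$ for $j>1$, when $t\le0$.*

*Then at every quiet time $t>0$ we have $o_{q(t)}(t)\ge3/4$, and $o_j(t)\le1/4$ for all $j\ne q(t)$.*

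***Proof of the precise statement of Theorem 2.*** Let $\theta(\xi)=\min(1,\max(0,4\xi-1))$, applied to vectors entry by entry. Let $e_j$ be the unit vectors of $\mathbb R^l$, and define matrices $P_i$ by $P_ie_j=e_{TR(i,j)}$. With the window $W_t=[t-\Delta-\delta,t]$, put

$$s(t)=\theta(v(t)),\qquad m_i(t)=\sup_{\tau\in W_t}\theta(d_i(\tau)),$$

$$H(t)=\theta\Big(s(t)+\sum_{i=1}^k m_i(t)\,\big[P_i\,s(t-2\delta)-s(t)\big]\Big). \tag{12}$$

This filter is time invariant. Each factor is bounded and is Lipschitz in the inputs for the supremum norm on $[t-\Delta-2\delta,t]$. So $H$ has fading memory.

It suffices to show that $H(t)=e_{q(t)}$ at quiet times $t>0$. That identity implies $\theta(o(t))=e_{q(t)}$, which holds by assumption for $t\le0$. By induction on $\lceil t/\Delta\rceil$ we may therefore assume that $\theta(o(\tau))=e_{q(\tau)}$ at all quiet times $\tau\le t-\Delta$.

If $W_t$ meets no episode, then all $m_i(t)$ vanish and $s(t)=e_{q(t-\Delta)}=e_{q(t)}$. Hence $H(t)=e_{q(t)}$.

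Otherwise $W_t$ meets an episode $(t_0,t_1)$, with label $i$. Since $t$ is quiet, $t_1\le t<t_1+\Delta+\delta$. So $r=t-\Delta-2\delta$ lies in $(t_0-\Delta-2\delta,\,t_0)$. Earlier episodes end by $t_0-\Delta-2\delta$, and later ones begin after $t$. Thus $r$ is quiet and no other episode meets $[r,t]$. It follows that $m_{i'}(t)=0$ for $i'\neq i$, and that $P_i\,s(t-2\delta)=P_ie_{q(r)}=e_{q(t)}$. Equation 12 becomes

$$H(t)=\theta\big((1-m_i(t))\,s(t)+m_i(t)\,e_{q(t)}\big).$$

If $t-\Delta<t_1$, then $W_t$ contains the whole episode, so $m_i(t)=1$. If $t-\Delta\ge t_1$, then $s(t)=e_{q(t-\Delta)}=e_{q(t)}$. In both cases $H(t)=e_{q(t)}$. ∎

## References

1. Maass W, Joshi P, Sontag ED (2007) Computational aspects of feedback in neural circuits. PLoS Comput Biol 3(1): e165.
2. Maass W, Joshi P, Sontag ED (2006) Principles of real-time computing with feedback applied to cortical microcircuit models. Advances in Neural Information Processing Systems 18.
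3. Sontag ED (1998) Mathematical control theory. 2nd edition. New York: Springer.
4. Brunovský P (1970) A classification of linear controllable systems. Kybernetika 6: 173–188.
5. Trélat E (2023) Control in finite and infinite dimension. arXiv:2312.15925.
6. Luenberger DG (1967) Canonical forms for linear multivariable systems. IEEE Trans Automat Control 12: 290–293.
7. Yang S, Jones CN (2025) Numerically reliable Brunovsky transformations. arXiv:2512.05910.
8. Kailath T (1980) Linear systems. Englewood Cliffs (New Jersey): Prentice Hall.
9. Fliess M, Lévine J, Martin P, Rouchon P (1995) Flatness and defect of non-linear systems: Introductory theory and examples. Int J Control 61: 1327–1361.
10. Martin P, Murray RM, Rouchon P (2003) Flat systems, equivalence and trajectory generation. Technical report.
11. Polderman JW, Willems JC (1998) Introduction to mathematical systems theory: A behavioral approach. New York: Springer.
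12. Omlin CW, Giles CL (1996) Constructing deterministic finite-state automata in recurrent neural networks. J ACM 43: 937–972.
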